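\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\DeclareMathOperator{\logit}{logit}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newtheorem{proposition}{Proposition}

\title{The Optimal Number of Agents in a Synthetic Prediction Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakshatri, Menon, Giles, Rajtmajer and Griffin showed that a synthetic prediction market with $N$ ellipsoidal agents can reproduce the binary labels of any $N$ points to any accuracy. We determine asymptotically how many agents are needed. In every fixed dimension and for every fixed initial state, the worst-case number is $N/6+o(N)$ when agents are centered on data points, as in the original construction. It is $N/7+o(N)$ when the centers are unrestricted. The lower bounds hold for every choice of liquidity and opportunity cost. We also find a sharp transition when only the opening price is prescribed. If that price is within the error tolerance of $0$ or $1$, two agents with unrestricted centers fit every finite data set, and one does not. At every other opening price, some data sets require at least $(N-11)/7$ agents.
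\end{abstract}

\section{Introduction}
A prediction market uses the price of a contingent asset to forecast an event \cite{wolfers}. Hanson's logarithmic market scoring rule (LMSR) \cite{hanson} is a standard way to set this price, and it is closely related to no-regret learning \cite{chen}. When the traders are programs that observe a feature vector, the market becomes a classifier. Markets of this kind were developed by Barbu and Lay \cite{barbu} and by Storkey \cite{storkey}.

Nakshatri et al.\ \cite{source} introduced a geometric version, in which an agent buys when the feature vector lies in an ellipsoid whose size depends on the current price. Their main approximation result \cite[Proposition 1]{source} fits any $N$ labeled points by placing one agent at each point. Later work has used these markets for collaboration between humans and machines \cite{hybrid22,hybrid26}. We know of no reduction in the number of agents, and of no lower bound for it.

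The corresponding question for neural networks is well studied. Baum \cite{baum} economized on hidden units by treating several points of the smaller class at once. Sontag \cite{sontag97} showed that broad classes of models need $(N-1)/2$ parameters to fit all labeled sets of size $N$, and Siegel \cite{siegel} gave a quantitative version for irregularly spaced data. In the other direction, some formulas of fixed size fit arbitrarily large samples by using the density of irrational rotations \cite{sontag92,yarotsky}. We borrow all three ideas, as well as the cone argument from Stone's analysis of nearest neighbors \cite{stone}. Parameter counting alone does not settle our problem. On a line an agent has four effective parameters, which suggests $N/8$ agents. We prove that this value cannot be attained.

Our contributions are as follows:
\begin{enumerate}
\item In the setting of \cite{source}, where each agent is centered on a data point and buys the asset named by its label, $N/6+o(N)$ agents suffice.
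\item With unrestricted centers, $N/7+o(N)$ agents suffice.
\item Both constants are optimal. Some data sets require at least $(N-11)/6$ and $(N-11)/7$ agents, respectively.
\item Suppose the opening price is prescribed in place of the initial state, and the tolerance is $\epsilon$. The linear lower bounds persist for opening prices in $[\epsilon,1-\epsilon]$. For all other opening prices, the optimal number of agents with unrestricted centers is exactly two.
\end{enumerate}
The savings come from the price dynamics. One agent can test different ellipsoids at different prices, and the market state can remember the answers.

\Cref{sec:Model} recalls the model. \Cref{sec:Properties} states the main result and proves the upper bounds, the lower bounds and the two-agent result, in that order. \Cref{sec:Conclusions} discusses limitations and open questions.

\section{Binary Market Model}\label{sec:Model}
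We use the model analyzed in \cite[Sections 2 and 3]{source}. Time is discrete, agents act simultaneously, and funds are unlimited.

\subsection{Market Details}
Let $\q_t=(q^0_t,q^1_t)$ count the units of Assets $0$ and $1$ sold by time $t$. Prices depend only on the integer $d_t=q^1_t-q^0_t$, which we also call the state. Write $\sigma(s)=1/(1+\exp(-s))$ and $\logit=\sigma^{-1}$. For a liquidity factor $\beta>0$, the LMSR prices are $p^1_t=\sigma(\beta d_t)$ and $p^0_t=\sigma(-\beta d_t)$. In state $d$, one unit of Asset 1 costs
\begin{equation}
\kappa_d=\frac1\beta\log\frac{1+\exp(\beta(d+1))}{1+\exp(\beta d)}=\frac1\beta\int_{\beta d}^{\beta(d+1)}\sigma(s)\,ds,
\label{eqn:Cost}
\end{equation}
and one unit of Asset 0 costs $\kappa_{-d}$.

\subsection{Agent Purchase Policies}
A \emph{form} with center $\h\in\R^n$ is a function $\phi(\x)=\sum_j\theta_j(x_j-h_j)^2$ with all $\theta_j>0$. An agent has a form and specializes in one asset $y$, which it values at
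\[
\pi=\sigma\big[\alpha(1-\phi(\x))+w_p(p^y_t-p^y_0)+\theta_0\big].
\]
Here $\alpha>0$ and $w_p,\theta_0\in\R$. In each epoch the agent buys one unit if $\pi$ is at least $1+\tau$ times the cost, where $\tau\in[0,1)$ is common to all agents. Put $\gamma=1/(1+\tau)$ and
\[
L_d=\log\kappa_d-\log(\gamma-\kappa_d),
\]
with $L_d=+\infty$ if $\kappa_d\geq\gamma$. Taking logits and dividing by $\alpha$ shows that the agent buys exactly when
\begin{equation}
\phi(\x)\leq b+u\,\sigma(\beta e)-vL_e,
\label{eqn:Rule}
\end{equation}
where $e=d$ for Asset 1 and $e=-d$ for Asset 0. Every triple $b,u\in\R$, $v>0$ arises from some $\alpha,w_p,\theta_0$, so we specify agents through \cref{eqn:Rule}. The dynamics are
\[
d_{t+1}=d_t+F_\x(d_t),
\]
where $F_\x(d)$ is the number of buyers of Asset 1 minus the number of buyers of Asset 0.

A \emph{data set} consists of distinct points $\h^1,\dots,\h^N\in\R^n$ with labels $y^i\in\{0,1\}$. Throughout, $0<\epsilon\leq 1/2$. Let $p^1(\x,t)$ be the price of Asset 1 at time $t$ on input $\x$. A market \emph{fits} the data if
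\[
\limsup_{t\to\infty}|p^1(\h^i,t)-y^i|<\epsilon\qquad(i=1,\dots,N).
\]
In all our constructions these prices are eventually constant, so the limits exist. A market is \emph{anchored} if every agent is centered at a data point whose label is the agent's asset. As in \cite[Section 4]{source}, agents may share a center.

\section{Properties of the Market}\label{sec:Properties}
Fix $n$, $\epsilon$ and $\q_0$. Let $k(N)$ be the least $k$ such that every data set of size $N$ is fitted by a market with at most $k$ agents. The agents, $\beta$ and $\tau$ may depend on the data. Define $k_{\mathrm a}(N)$ in the same way using anchored markets. The bound of \cite{source} is $k_{\mathrm a}(N)\leq N$. Our main result is the following.

\begin{proposition}\label{prop:Main}
For every $n\geq1$, every $\epsilon\in(0,1/2]$ and every initial state $\q_0$,
\[
\frac{N-11}{6}\leq k_{\mathrm a}(N)\leq\frac N6+o(N),\qquad
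\frac{N-11}{7}\leq k(N)\leq\frac N7+o(N).
\]
The $o(N)$ terms depend only on $n$ and $\q_0$.
\end{proposition}
This is the combination of \cref{prop:Anchored,prop:Free,prop:Lower} below.

\subsection{Approximation}
We first reduce the design of a market to a geometric problem about two kinds of objects.
\begin{itemize}
\item A \emph{flag} is an ellipsoid $\{\phi\leq\rho\}$, where $\phi$ is a form.
\item A \emph{probe} is a form $\phi$ with three levels satisfying $\rho^-<\rho^+$ and $\rho^*<\rho^+$. It has an \emph{inner shell} $\{\phi=\rho^-\}$, an \emph{outer shell} $\{\phi=\rho^+\}$, a possibly empty \emph{core} $\{\phi\leq\rho^*\}$ and a \emph{support} $\{\phi\leq\rho^+\}$.
\end{itemize}
Each flag and each shell carries an index. The \emph{signature} of a point lists the number of cores containing it and, for each index, the numbers of flags, inner shells and outer shells of that index containing it.

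\begin{proposition}\label{prop:Signature}
Consider a data set and a family of flags and probes with indices in $\{1,\dots,B\}$. Suppose each data point lies in at most $B$ flags and supports in total, and data points with equal signatures have equal labels. Then the data are fitted by a market consisting of one Asset 1 agent for each flag or probe, with the same center, and at most $E(B,\q_0)$ further agents. The further agents may be given arbitrary centers, and $E$ depends only on $B$ and $\q_0$.
\end{proposition}
\begin{proof}
Let $m=3B+2$. Choose disjoint intervals of integers, called \emph{zones},
\[
Z_1<\dots<Z_{B+1}<0<Z_{B+2}<\dots<Z_m,
\]
none containing $d_0$. Their length depends only on $B$ and is large enough for Step 2. Choose half-integers $s^-_1,\dots,s^-_B$ separating successive negative zones, and $s^+_1,\dots,s^+_{2B}$ separating successive positive zones. Fix an integer $D=D(B,d_0)$ such that $(-D,D)$ contains $d_0$ and all zones.

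\medskip\noindent\textbf{Step 1: Demand determines the signature.}
Increase the levels $\rho$ and $\rho^*$ slightly, so that each flag and core keeps the same data points and has none on its boundary. For a probe with inner index $i$ and outer index $j$, put $s^-=s^-_i$ and $s^+=s^+_j$. Its agent buys when
\begin{equation}
\phi(\x)\leq\rho^-+(\rho^+-\rho^-)\frac{\sigma(\beta d)-\sigma(\beta s^-)}{\sigma(\beta s^+)-\sigma(\beta s^-)}-(\rho^+-\rho^*)\frac{L_d}{L_D}.
\label{eqn:Probe}
\end{equation}
For a flag of index $i$, put $s=s^+_{B+i}$. Its agent buys when
\begin{equation}
\phi(\x)\leq\rho-\exp(\beta s)\big(1-\sigma(\beta d)\big)-\frac{L_d}{L_D^2}.
\label{eqn:Flag}
\end{equation}
Since $1/2<\kappa_D<1$, the number $\tau^*=1/\kappa_D-1$ lies in $(0,1)$. For $0\leq\tau<\tau^*$ we have $0<L_D<\infty$, so both rules are instances of \cref{eqn:Rule}.

Omit the last term of each rule for a moment. The right side of \cref{eqn:Probe} is then strictly increasing in $d$ and equals $\rho^\pm$ at $d=s^\pm$. As $\beta\to\infty$ it tends to $\rho^-$ for $d<0$ and to $\rho^+$ for $d>0$. The right side of \cref{eqn:Flag} tends to $-\infty$ for $d<s$ and to $\rho$ for $d>s$. Next, for fixed $\beta$, let $\tau\uparrow\tau^*$. Then $L_D\to\infty$, while $L_d$ stays bounded for $-D\leq d<D$. Thus the omitted terms tend to zero on $[-D,D]$, except that the one in \cref{eqn:Probe} equals $\rho^*-\rho^+$ at $d=D$.

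We can therefore fix a large $\beta$ with $\sigma(-\beta)<\epsilon$, and then $\tau$ close to $\tau^*$, so that the following hold for all data points and all states in $[-D,D]$.
\begin{enumerate}
\item A flag's agent buys exactly when $\x$ is in the flag and $d>s$.
\item A probe's agent never buys outside the support. At $d=D$ it buys exactly on the core.
\item In the negative zones, a probe's agent buys exactly when $\phi(\x)<\rho^-$, or when $\phi(\x)=\rho^-$ and $d>s^-$. The same holds in the positive zones with $\rho^+$ and $s^+$.
\end{enumerate}
Let $g_\x(d)\in\{0,\dots,B\}$ be the total demand of these agents. It is constant on each zone. Its increase across $s^-_i$ counts the inner shells of index $i$ containing $\x$. Its increases across $s^+_i$ and $s^+_{B+i}$ count the outer shells and the flags of index $i$. Finally, $g_\x(D)$ counts the cores and flags together. Hence the vector
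\begin{equation}
\big(g_\x(D),g_\x(Z_1),\dots,g_\x(Z_m)\big)
\label{eqn:Reading}
\end{equation}
determines the signature of a data point, and so its label.

\medskip\noindent\textbf{Step 2: The state records the demand.}
We define an integer function $C$ on $[-D,D]$ so that the map $d\mapsto d+C(d)+g_\x(d)$ reads this vector. A \emph{register} is an interval $\{a,\dots,a+B\}$ inside a zone, and all registers will be disjoint. To \emph{link} a state $d$ to this register, set $C(d)=a-d$. The next state is then $a+g_\x(d)$, which records $g_\x(d)$. Also, if a state $d\in Z_1$ records that $g_\x(Z_1)=w$, we can move from it to any chosen state $d'$ by setting $C(d)=d'-d-w$.

Link $d_0$ to a register in $Z_1$, and link all states of that register to a second register in $Z_1$. The state now records $g_\x(Z_1)$, so we can move to $D$. Link $D$ to a new register in $Z_1$. For $i=1,\dots,m$, link each state of the registers just placed in $Z_i$ to its own new register in $Z_{i+1}$, where $Z_{m+1}=Z_1$. The state reached at the end lies in $Z_1$ and records the whole vector \eqref{eqn:Reading}. From each such state reached by a data point, move to its own unused state, in $Z_1$ for label 0 and in $Z_m$ for label 1. There let $C$ be minus the recorded demand of that zone, so that the state is fixed. Put $C=0$ elsewhere. The number of states used is bounded in terms of $B$, and $|C|\leq2D+B$.

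\medskip\noindent\textbf{Step 3: Further agents supply $C$.}
On $[-D,D]$ write $C(d)=\sum_{l=-D}^Da_l\mathbf 1[d\geq l]$, with integers $|a_l|\leq4D+2B$. For either asset and any form, the rule
\[
\phi(\x)\leq M\big(\sigma(\beta d)-\sigma(\beta(l-\tfrac12))\big)-L_{\pm d}
\]
is an instance of \cref{eqn:Rule}, because $\sigma(\beta d)=1-\sigma(-\beta d)$. For large $M$ it is equivalent to $d\geq l$ at all data points and all $|d|\leq D$. Add $|a_l|$ such agents, buying Asset 1 if $a_l>0$ and Asset 0 if $a_l<0$. Then $F_\x=C+g_\x$ on $[-D,D]$. The final price is within $\sigma(-\beta)<\epsilon$ of the label.
\end{proof}

For anchored markets we let each probe identify three points of the smaller class: its center and one point on each shell. The difficulty is that other data points may be forced onto the same shells. We use flags to exclude them.

\begin{proposition}\label{prop:Anchored}
For fixed $n$ and $\q_0$ we have $k_{\mathrm a}(N)\leq N/6+o(N)$.
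\end{proposition}
\begin{proof}
By exchanging the assets, assume that the set $Y$ of points labeled 1 has $|Y|\leq N/2$. If $Y$ is empty, one Asset 0 agent with $\tau=u=0$, $v=1$ and large $b$ suffices. Otherwise both labels occur, so the further agents of \cref{prop:Signature} can be anchored.

Measure distance by $\|\x\|^2=\sum_j\theta_jx_j^2$. Choosing the $\theta_j>0$ outside finitely many hyperplanes ensures that, for data points $P,Q,X$,
\begin{equation}
\|P-X\|=\|Q-X\|\quad\Longrightarrow\quad|P_j-X_j|=|Q_j-X_j|\ \text{ for all }j.
\label{eqn:Generic}
\end{equation}
For a data point $X$ and $2^n\leq r\leq N$, let $\Ball_r(X)$ be the smallest closed ball about $X$ containing at least $r$ data points. By \cref{eqn:Generic} it contains at most $2r$.

\medskip\noindent\textbf{Step 1: Covering facts.}
Cover $\R^n$ by $\nu=\nu(n)$ cones with a common apex and angular diameter at most $\pi/3$. If two points lie in one cone, their distance is at most the larger of their distances to the apex. Placing the apex at a common point of several balls gives (a) below.
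\begin{itemize}
\item[(a)] Among $s$ balls with distinct centers and a common point, at least $s/\nu$ can be ordered so that each contains the centers of its predecessors.
\item[(b)] No point lies in more than $2\nu r$ of the balls $\Ball_r(X)$.
\item[(c)] Every set $S$ of data points is covered by at most $\nu N/r$ balls $\Ball_r(X)$ with $X\in S$.
\end{itemize}
Fact (b) follows from (a). For (c), repeatedly select a largest ball whose center is still uncovered. No selected ball contains the center of another, so by (a) each point is in at most $\nu$ of them. Each contains at least $r$ data points, which gives the count.

Now fix $r\geq2^n$, put $\ell=(4r+2)^{2^n}$ and $R=4\nu^2\ell r$, and let $N\geq R$. Cover $Y$ by at most $\nu N/r$ flags $\Ball_r(X)$ with $X\in Y$. For each $P\in Y$ choose one such flag $U(P)$ containing $P$.

\medskip\noindent\textbf{Step 2: Finding triples.}
We claim that every $S\subseteq Y$ with $|S|>N/r$ contains distinct points $X,P,P'$ with these properties: $P$ and $P'$ lie in $\Ball_R(X)$ at different distances from $X$; no other data point of $U(P)$ is at the same distance from $X$ as $P$; and the same holds for $U(P')$ and $P'$.

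Call $X\in S$ \emph{poor} if $\Ball_R(X)$ contains fewer than $2\nu\ell$ points of $S$. Applying (c) to the poor points shows that they number at most $2\nu\ell\cdot\nu N/R<|S|/2$. By averaging, some point of $S$ lies in at least $\nu\ell$ balls $\Ball_R(X)$ with $X\in S$. By (a), there is a sequence of $\ell$ points of $S$ in which the ball $\Ball_R$ of each contains all earlier ones. Among $s^2$ real numbers, either $s$ are equal or $s$ are distinct. Applying this once per coordinate gives a subsequence of length $4r+2$ on which each coordinate is constant or injective.

Let $P,P'$ be its first two terms. We need one of the other $4r$ terms to be equidistant from none of a list of at most $2(2r-1)+1=4r-1$ pairs of distinct data points. Each pair contains $P$ or $P'$. Consider such a pair, say $P,Q$, and a coordinate with $P_j\neq Q_j$. By \cref{eqn:Generic}, an equidistant term $X$ has $X_j=(P_j+Q_j)/2\neq P_j$. Coordinate $j$ is then injective on the subsequence, so there is only one such term. Some term therefore remains, which proves the claim.

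\medskip\noindent\textbf{Step 3: Signatures.}
Remove such triples from $Y$ until at most $N/r$ points remain. Give each triple a probe with form $\|\x-X\|^2$, core $\{X\}$, and shells through $P$ and $P'$. Give each remaining point of $Y$ a small flag centered at it and containing no other data point. The small flags share one reserved index.

Say that two covering flags \emph{conflict} if some ball $\Ball_R(X)$ shares a data point with each. By (b), a flag conflicts with at most $2r\cdot2\nu R\cdot2R\cdot2\nu r$ others. Greedy coloring gives conflicting flags different indices, using a number of indices bounded in terms of $n$ and $r$. Give the shell through $P$ the index of $U(P)$, and likewise for $P'$.

A data point has label 1 exactly when it lies in a core, or in a small flag, or in a shell and a flag of the same index. Every point of $Y$ clearly passes this test. Conversely, suppose a data point $Q$ lies on the shell through $P$ and in a flag of the same index. Since $P,Q\in\Ball_R(X)$, that flag is $U(P)$. Step 2 then gives $Q=P$.

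Each support lies in its ball $\Ball_R(X)$. By (b), \cref{prop:Signature} therefore applies with $B=B(n,r)$. It yields an anchored market with at most
\[
\frac N6+\frac{(\nu+1)N}{r}+E(B,\q_0)
\]
agents. Let $N\to\infty$ and then $r\to\infty$.
\end{proof}

With a free center, the two shells can identify three points by themselves. This leaves the core available to change a default label.

\begin{proposition}\label{prop:Free}
For fixed $n$ and $\q_0$ we have $k(N)\leq N/7+o(N)$.
\end{proposition}
\begin{proof}
Fix an integer $R\geq10$ and let $N>R^{2R}$. We will \emph{set aside} $O(nN/R)$ points. Each receives a flag containing no other data point, whose index records its label and the fact that it was set aside.

\medskip\noindent\textbf{Step 1: Blocks.}
For $0\leq j\leq n$, a \emph{$j$-class} is a maximal set of data points agreeing in the first $j$ coordinates. The $R$ ranges $(f,R^2f]$ with $f=1,R^2,\dots,R^{2R-2}$ are disjoint. For one of them, at most $(n+1)N/R$ points belong to a class whose size is in the range. Fix this $f$ and set those points aside. Call a class \emph{light} if it has at most $f$ points, and \emph{heavy} if it has more than $R^2f$. The 0-class is heavy and all $n$-classes are light. So each remaining point belongs, for a unique $j$, to a light $j$-class inside a heavy $(j-1)$-class.

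Within each heavy $(j-1)$-class, order the light and heavy $j$-classes by $x_j$. The heavy ones divide the light ones into strings. There are at most $nN/(R^2f)$ heavy classes over all levels, and at most twice that many strings. Cut each string into \emph{blocks} of consecutive classes having between $Rf$ and $(R+1)f$ points, and set aside a remainder of fewer than $Rf$ points. This sets aside at most $2nN/R$ more points and produces at most $N/(Rf)$ blocks.

The \emph{slab} of a block consists of all $\x\in\R^n$ that share its first $j-1$ coordinates and have $x_j$ in the closed interval it spans. Different slabs are disjoint, because no string extends across a heavy class.

\medskip\noindent\textbf{Step 2: Runs.}
Fix a block. Write $c_1,\dots,c_{j-1}$ for its common coordinates and put $\xi(\x)=x_j$. Choose $\chi(\x)=\sum_{l>j}(x_l-z_l)^2$ with generic $z_l$, so that $\chi$ is injective on each $j$-class. Among all sets of ten points of the block that are consecutive in order of $\xi$, choose one with the largest $\xi$-diameter $\Delta$. This value does not depend on how ties are broken. Call the chosen set the \emph{buffer} and set aside the $j$-classes that meet it. A left part and a right part remain. We treat the left part; the right part is treated in the same way with $-\xi$ in place of $\xi$.

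Order the $s$ points of the left part by increasing $\xi$, breaking ties by decreasing $\chi$. If $s<f+7$, set them all aside. Otherwise put $k=\lfloor(s-f)/7\rfloor$. Divide the first $5k$ points into $k$ consecutive \emph{runs} of five, and call the last $2k$ points the \emph{tail}. Set aside the points in between. There are between $f$ and $f+6$ of them, so every run point has smaller $\xi$ than every tail point.

In run $i$ choose two points $P^-_i,P^+_i$ so that the other three have a common label $b_i$. In the tail choose $Q_1,\dots,Q_k$ so that the other $k$ points have a common label $b_0$. Set aside $P^-_1$, $P^+_k$ and $Q_k$.

\medskip\noindent\textbf{Step 3: Probes.}
For $1\leq i<k$ use the form
\begin{equation}
\phi(\x)=M\sum_{l<j}(x_l-c_l)^2+(\xi(\x)-h)^2+\eta\chi(\x),
\label{eqn:BlockForm}
\end{equation}
where $h$ solves the linear equation $\phi(P^-_{i+1})=\phi(Q_i)$. As $\eta\to0$, $h$ tends to the midpoint of $\xi(P^-_{i+1})$ and $\xi(Q_i)$. For small $\eta>0$ and large $M$ we therefore have:
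\begin{enumerate}
\item The form decreases strictly along the run points with $\xi\leq\xi(P^-_{i+1})$, and is below $\phi(P^-_{i+1})$ at all other run points.
\item The only tail point with $\phi=\phi(Q_i)$ is $Q_i$.
\item Every data point with $\phi\leq\phi(P^+_i)$ has first coordinates $c_1,\dots,c_{j-1}$ and satisfies
\[
\xi(P^+_i)\leq\xi\leq\xi(Q_i)+\xi(P^-_{i+1})-\xi(P^+_i)\leq\xi(Q_i)+\Delta.
\]
\end{enumerate}
The last inequality holds because two adjacent runs are ten consecutive points. Put $\rho^+=\phi(P^+_i)$ and $\rho^-=\phi(P^-_{i+1})$. The number $\xi(Q_i)+\Delta$ is less than the right endpoint of the buffer. Hence all data points in the support lie in the slab, and none lies in the right part.

If $b_i=b_{i+1}$, let the core be empty. Otherwise let $\rho^*$ be the value of $\phi$ at the first point of run $i+1$. The core then contains runs $i+1,\dots,k$ and misses the earlier runs. Consequently, the number of cores containing a point of run $i$ is congruent to $b_i-b_1$ modulo 2. Let the outer index of probe $i$ record the label of $P^+_i$, and let its inner index record the labels of $P^-_{i+1}$ and $Q_i$.

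\medskip\noindent\textbf{Step 4: Signatures.}
Add a flag containing exactly those data points of the slab whose $\xi$ lies in the interval spanned by the runs. A form of the type \eqref{eqn:BlockForm} provides one. Its index records the word ``run'' and $b_1$. Add a similar flag for the tail, recording ``tail'' and $b_0$.

A point that was not set aside lies in exactly one flag, and only in supports from its own part. If it is a run point on a shell, the index of that shell gives its label. For any other run point, $b_1$ and the number of cores give the label. If it is a tail point on an inner shell, the index of that shell gives its label. Any other tail point has label $b_0$. Thus signatures determine labels.

Only a bounded number of indices is used. Since slabs are disjoint and blocks have size bounded in terms of $R$, \cref{prop:Signature} applies with $B=B(R)$. There are at most $N/7$ probes, and Steps 2 and 4 add $O(f)$ flags per block. The market has at most $N/7+O(nN/R)+E(B,\q_0)$ agents. Let $N\to\infty$ and then $R\to\infty$.
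\end{proof}

\subsection{Lower Bounds}
The hard data sets have alternating labels on a rapidly increasing sequence. We show that, apart from ten exceptional pairs, one agent can help to distinguish at most seven pairs of neighbors. The argument also applies when only the opening price is prescribed.

\begin{proposition}\label{prop:Lower}
Prescribe either \textup{(I)} the initial state $\q_0$, or \textup{(II)} an opening price $p^1_0\in[\epsilon,1-\epsilon]$. For every $N$ there is a data set of $N$ collinear points such that every market fitting it has at least $(N-11)/7$ agents. Every anchored market fitting it has at least $(N-11)/6$ agents.
\end{proposition}
We use three standard facts about the real field with the exponential function, which is o-minimal by Wilkie's theorem \cite{wilkie}; see \cite[Chapters 3 and 4]{dries}. A finite union of images of subsets of $\R^2$ under definable maps has dimension at most two. A definable subset of $\R^3$ of dimension at most two has empty interior. Every definable subset of $\R^3$ is a union of cells in a finite cell decomposition of $\R^3$.

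\begin{proof}
We need only consider markets with at most $N$ agents. Put $o=0$ in case (I) and $o=d_0$ in case (II). In both cases $z=\beta o$ and $d_0-o$ are prescribed numbers. In a fitting market, $d_t-o$ is eventually positive for label 1 and eventually negative for label 0. Define
\[
K=|d_0-o|+N(3N+1),\qquad V=\{o-K,\dots,o+K\}.
\]

\noindent\textbf{Step 1: The restriction of $F_\x$ to $V$ determines the label.}
Put $y=\beta\kappa_e$ and $T=\beta\gamma$. By \cref{eqn:Cost}, $\sigma(\beta e)$ is affine in $\exp(y)$, and $L_e=\log y-\log(T-y)$ for $0<y<T$. The derivative of $vL_e-u\sigma(\beta e)$ with respect to $y$ is
\[
\exp(y)\left(\frac{vT\exp(-y)}{y(T-y)}-\frac{u}{\exp(\beta)-1}\right).
\]
The first fraction is strictly log-convex, so the derivative has at most two zeros. No purchase is made when $y$ is near or above $T$. Hence, for fixed $\x$, each agent changes its decision at most three times as the state increases, and $F_\x$ changes value at most $3N$ times.

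Divide the top $N(3N+1)$ states of $V$ into $3N+1$ intervals of $N$ states. On one of them $F_\x$ is constant. Since $|F_\x|\leq N$, an orbit cannot jump over this interval. If the orbit leaves $V$ upward, the constant must be positive, and the orbit can never cross the interval downward. It therefore stays above $o$. Symmetrically, an orbit that leaves $V$ downward stays below $o$. If $F_\x=F_{\x'}$ on $V$, the two orbits either agree forever or leave $V$ together on the same side. So two such data points have the same label.

\medskip\noindent\textbf{Step 2: Distinct states are well separated.}
For an agent, let $W=\{e\in\pm V:L_e<\infty\}$, with the plus sign for Asset 1 and the minus sign for Asset 0. Let $W^\circ$ be $W$ without its largest element, and put
\[
P_e=(\sigma(\beta e),L_e)\in\R^2\qquad(e\in W).
\]
Both coordinates increase strictly with $e$. The \emph{spread} of a coordinate is its maximum minus its minimum over $W^\circ$. Put $K'=K+|z|$ and $A=2K'\exp(2K')$. We claim that, for all $\beta$ and $\tau$ and all $e<e'$ in $W$,
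\begin{equation}
\text{$P_e$ and $P_{e'}$ differ in some coordinate by at least $1/A$ times its spread.}
\label{eqn:Separation}
\end{equation}
We use the bounds $\tfrac14\exp(-|s|)\leq\sigma'(s)\leq\tfrac14$. If $\beta<2$, all relevant arguments of $\sigma$ lie in $[-2K',2K']$. The first coordinates then differ by at least $\tfrac14\beta\exp(-2K')$, and their spread is at most $\beta K/2$, as required.

Now let $\beta\geq2$, so that $W\subseteq[-K',K']$. If $e<0\leq e'$, the first coordinates differ by more than $1/4$, which suffices. Otherwise $e\leq-2$ or $e\geq0$. For $s+\beta\leq0$ we have $\sigma(s+\beta)\geq\tfrac12\exp(\beta)\sigma(s)$. Together with $1-\sigma(s)=\sigma(-s)$, this gives
\[
\frac{\kappa_{e+1}}{\kappa_e}\geq\frac{\exp(\beta)}2\quad(e\leq-2),\qquad
\frac{\gamma-\kappa_e}{\gamma-\kappa_{e+1}}\geq\frac{1-\kappa_e}{1-\kappa_{e+1}}\geq\frac{\exp(\beta)}2\quad(e\geq0).
\]
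In either case $L_{e'}-L_e\geq\beta-\log2\geq\beta/2$. On the other hand, every $a\in W^\circ$ satisfies
\[
\log\kappa_a\leq L_a\leq-\log(\kappa_{a+1}-\kappa_a),\qquad
\kappa_a\geq\tfrac12\exp(-\beta K'),\qquad
\kappa_{a+1}-\kappa_a\geq\tfrac12\exp(-\beta(K'+1)).
\]
So the second coordinate has spread at most $2\beta(K'+2)$. Since $4(K'+2)\leq A$, the claim follows.

\medskip\noindent\textbf{Step 3: The data set.}
Any four points $P_{e_1},\dots,P_{e_4}$ satisfy an affine relation
\begin{equation}
\sum_i\mu_i=0,\qquad\sum_i\mu_iP_{e_i}=0,\qquad(\mu_1,\dots,\mu_4)\neq0.
\label{eqn:Relation}
\end{equation}
Select one by a fixed Gaussian elimination procedure. Once the sign and the four offsets $e_i\mp o\in[-K,K]$ are fixed, the $\mu_i$ are definable functions of $(\beta,\tau)$. Let $\mathcal F$ be the finite family of all resulting functions $|\mu_i/\mu_l|$, each extended by zero where undefined.

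The union of the images of all maps $(f_1,f_2,f_3)$ with $f_i\in\mathcal F$ is a definable subset of $\R^3$ with empty interior. Take a cell decomposition compatible with it. The cell that is topmost in each successive coordinate is open, so the union misses a set
\[
G=\{(y_1,y_2,y_3):y_1>g_0,\ y_2>g_1(y_1),\ y_3>g_2(y_1,y_2)\},
\]
where $g_1$ and $g_2$ are continuous on the indicated domains. Choose $\xi_{-1},\xi_0,\dots,\xi_{N+1}$ recursively so that $\xi_{-1}>\max(g_0,12,8A)$, $\xi_{j+1}\geq\xi_j^3$, and
\begin{equation}
[\xi_{-1},\xi_i]\times[\xi_{i+1},\xi_j]\times[\xi_{j+1},\infty)\subseteq G\qquad(-1\leq i<j\leq N).
\label{eqn:Growth}
\end{equation}
This is possible because $g_1$ and $g_2$ are bounded on compact subsets of their domains. The data points are $\h^j=(\xi_j,0,\dots,0)$ for $1\leq j\leq N$, with alternating labels.

Fix a market that fits them. For $1\leq j<N$, call $[\xi_j,\xi_{j+1}]$ \emph{gap $j$}. Call it \emph{exceptional} if $f(\beta,\tau)\in[\xi_{j-2},\xi_{j+2}]$ for some $f\in\mathcal F$. By \cref{eqn:Growth}, there cannot be three exceptional gaps whose indices differ pairwise by at least five. Thus at most ten gaps are exceptional.

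An agent \emph{cuts} a gap at $e\in W$ if \cref{eqn:Rule} holds at exactly one of its endpoints. By Step 1, every gap is cut by some agent.

\medskip\noindent\textbf{Step 4: The gaps cut by one agent.}
Fix an agent and let $h$ be the first coordinate of its center. At the point $(s,0,\dots,0)$ its rule reads
\[
s(s-2h)\leq c_e,
\]
where $c_e$ is an affine function of $P_e$. Call a gap \emph{central} if $h>0$ and the gap meets $(h,4h)$. At most two gaps are central. For an anchored agent $h=\xi_j$ for some $j$, so at most one is. We show that the agent cuts at most five gaps that are neither central nor exceptional.

Suppose it cuts six such gaps $j_1<\dots<j_6$, at $e_1,\dots,e_6$. These states are distinct. Indeed, the purchase set at one state is an interval $[h-r,h+r]$. If it cuts two gaps, then $h-r>0$ and $h\leq h+r<2h$, which makes the right gap central.

Choose $s_i$ in gap $j_i$ with $c_{e_i}=s_i(s_i-2h)$. Outside the central gaps, $|s-2h|$ is within a factor of two of $\max(s,2|h|)$. So each $c_{e_i}$ is nonzero, and
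\begin{equation}
\frac{s_l}{4s_i}\leq\left|\frac{c_{e_l}}{c_{e_i}}\right|\leq4s_l^2\qquad(i<l).
\label{eqn:Ratios}
\end{equation}
Call a pair $i<l$ \emph{distant} if $s_l/s_i\geq\xi_{j_l-1}$. For $l\geq i+2$ we have $s_l/s_i\geq\xi_{j_l}/\xi_{j_l-1}\geq\xi_{j_l-1}^2$. Hence all nonconsecutive pairs are distant, and so is at least one of $(i,i+1)$ and $(i+1,i+2)$.

For any four of the six states, \cref{eqn:Relation} gives $\sum\mu_ic_{e_i}=0$. The two largest terms in absolute value are nonzero and within a factor of three of each other. Their indices $i<l$ cannot be distant. Otherwise \cref{eqn:Ratios}, with $j=j_l$, would give
\[
|\mu_i/\mu_l|\in\big[\xi_{j-1}/12,\ 12\xi_{j+1}^2\big]\subseteq[\xi_{j-2},\xi_{j+2}],
\]
and gap $j$ would be exceptional. In particular, no four indices are pairwise distant. The quadruples $\{1,2,4,6\}$ and $\{1,3,4,6\}$ show that $(1,2)$ and $(3,4)$ are not distant. Therefore $(2,3)$ and $(4,5)$ are.

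Choose $l\in\{3,4\}$ and $m\in\{5,6\}$ with $e_l,e_m\in W^\circ$. In the quadruple $\{1,2,l,m\}$ every pair except $(1,2)$ is distant, so the two largest terms have indices 1 and 2. By \cref{eqn:Ratios},
\[
|\mu_l|,\ |\mu_m|\leq\frac4{\xi_0}\min(|\mu_1|,|\mu_2|).
\]
Write $\{1,2\}=\{i,i'\}$ with $e_i\in W^\circ$. The affine relation becomes
\[
P_{e_{i'}}-P_{e_i}=-\frac{\mu_l}{\mu_{i'}}(P_{e_l}-P_{e_i})-\frac{\mu_m}{\mu_{i'}}(P_{e_m}-P_{e_i}).
\]
Thus $P_{e_1}$ and $P_{e_2}$ differ in each coordinate by at most $8/\xi_0$ times its spread. Both spreads are positive and $8/\xi_0<1/A$. This contradicts \eqref{eqn:Separation}.

Each agent therefore cuts at most seven nonexceptional gaps, and an anchored agent cuts at most six. At least $N-11$ such gaps must be cut.
\end{proof}

\subsection{Dependence on the Opening Price}
The interval $[\epsilon,1-\epsilon]$ in \cref{prop:Lower} cannot be enlarged. Outside it, the number of agents depends on neither $N$ nor $n$.

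\begin{proposition}\label{prop:Two}
Prescribe an opening price $p^1_0\in(0,\epsilon)\cup(1-\epsilon,1)$. Every finite data set is fitted by a market with this opening price, $\tau=0$ and two agents. At each data point, trading stops after finitely many epochs. Some data set with four points is fitted by no market with one agent.
\end{proposition}
\begin{proof}
By symmetry assume $p^1_0<\epsilon$, and put $z=\logit p^1_0<0$. Choose an open interval $J\subset(z,\logit\epsilon)$ and $c>0$ with $c\leq\sigma'\leq2c$ on $J$. Choose a linear function $\lambda$ whose values $\lambda_i=\lambda(\h^i)$ are distinct. Scale it so that $|\lambda_i|<1/2$ and, for all $s$ in some open interval, the numbers
\[
\zeta_i=\logit(s+\lambda_i)
\]
lie in $J$.

If rational numbers $a_1,\dots,a_N$ are not all zero, the derivative of $\sum a_i\zeta_i$ with respect to $s$ is
\[
\sum_ia_i\left(\frac1{s+\lambda_i}+\frac1{1-s-\lambda_i}\right).
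\]
This is a nonzero rational function, because the displayed poles are distinct. Each nontrivial rational relation among $z,\zeta_1,\dots,\zeta_N$ therefore holds for only finitely many $s$. Fix an $s$ for which none holds.

For a positive integer $D$, put $\beta=|z|/D$ and $d_0=-D$. This gives the prescribed opening price. Kronecker's theorem \cite[Chapter XXIII]{hardy} states that if $1,\omega_1,\dots,\omega_N$ are rationally independent, then the vectors $(D\omega_i)_i$ with $D\geq D_0$ are dense modulo 1 for every $D_0$. Apply it with $\omega_i=\zeta_i/|z|$. We obtain $D$ such that $[\zeta_i,\zeta_i+\beta]\subset J$ for all $i$, and the fractional part of $\zeta_i/\beta$ lies in $(0,1/8)$ if $y^i=1$ and in $(7/8,1)$ if $y^i=0$. The first price $\sigma(\beta d)$ above $s+\lambda_i$ then exceeds it by more than $7c\beta/8$ if $y^i=1$, and by less than $c\beta/4$ if $y^i=0$.

Consider two buyers of Asset 1. The first buys when $p^1<s+\lambda(\x)$, and the second when $p^1>s+\lambda(\x)+c\beta/2$. On input $\h^i$, the first raises the state one unit at a time until the price passes $s+\lambda_i$. If $y^i=0$, neither buys at that price, and trading stops below $\epsilon$. If $y^i=1$, the second takes over and raises the price above $1-\epsilon$.

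Up to these moments, only finitely many comparisons are made, and none is an equality. For small $\eta>0$, the same decisions are therefore made by the rules
\begin{align*}
\eta\textstyle\sum_jx_j^2-\lambda(\x)&\leq s-\sigma(\beta d)-\eta L_d,\\
\eta\textstyle\sum_jx_j^2+\lambda(\x)&\leq\sigma(\beta d)-s-c\beta/2-\eta L_d.
\end{align*}
Completing the square shows that both are instances of \cref{eqn:Rule}. The state never decreases, and both agents eventually stop because $L_d\to\infty$ as $d\to\infty$. Hence the market fits the data.

For the last statement, take four collinear points labeled $1,0,1,0$ in order. With a single agent, the final price of its asset is a nonincreasing function of $\phi(\x)$. Since $\phi$ is convex, this price at a point between two others is at least the smaller of their two prices. Whichever asset the agent buys, one of the triples $1,0,1$ and $0,1,0$ is not fitted.
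\end{proof}
Here $d_0$ depends on the data, so there is no conflict with \cref{prop:Main}.

\section{Conclusions and Future Directions}\label{sec:Conclusions}
We have replaced the $N$ agents in the approximation theorem of \cite{source} by the asymptotically optimal numbers, $N/6$ for anchored markets and $N/7$ for general ones. We have also identified exactly the opening prices at which a bounded number of agents suffices for all finite data sets.

These results concern what a market can represent, and they say nothing about training or generalization. The constructions in \cref{prop:Anchored,prop:Free} use simultaneous trading, a large $\beta$ and a finely tuned $\tau>0$. Their error terms are small only when $N$ is very large relative to $n$. Some dependence on $n$ is unavoidable for anchored markets. If the $2n$ signed unit coordinate vectors are labeled by sign, an anchored agent can distinguish only the opposite pair containing its center, so $N/2$ agents are needed.

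It remains to find the true order of the error terms and the optimal constants when $\tau=0$ is imposed. It would also be useful to know how the answer changes when agents arrive at random times, as they do in the implementation of \cite{source}.

\end{document}
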